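\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\OO}{\mathcal O}
\newcommand{\eps}{\varepsilon}

\title{Sharp Parametric Error Bounds for Analytic Off-White\\ and Black Models in Multi-step Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a physical model and a black-box correction are fitted together, the correction may absorb part of the physics. We determine how accurately multi-step identification still recovers the physical parameters. We assume a real-analytic model class with compact parameter set and compact invariant state set, and a sufficiently long generic input. The state need not be measured. Every global minimizer then has parametric error $O(\eps^\alpha)$, where $\eps$ accounts for the noise and for the best approximation of the unmodeled dynamics, and $\alpha\in[0,1]$ depends only on the class. No experiment or estimator attains a larger exponent uniformly on the class. Unlike the bound of Donati et al., this one needs no Hessian condition and does not involve the error of the trained black model. For polynomial physics that stays excitable and stably identifiable under unknown offsets, and analytic networks of any fixed size with a saturating first layer, we prove that $\alpha=1$ if the nonzero first-layer weight vectors are bounded away from zero. Otherwise $\alpha$ can equal $1/(4m+1)$ with $m$ neurons. Even then, if the true network is maximally sparse and the noise is small, the sparsest model consistent with the data has the correct number of neurons and a linear error. The constants and the required record length are not explicit.
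\end{abstract}

\section{Introduction}

\subsection{Overview and motivations}

A model derived from physical laws is valuable largely because its parameters have a meaning, such as a stiffness, an inertia or a flow coefficient. These \emph{off-white} models \cite{ljung} are seldom complete, and it is common to add a black-box term and fit both parts to data. The two parts can then compensate each other, so that a small simulation error may say little about the physical parameters.

Donati, Mammarella, Dabbene, Novara and Lagoa \cite{donati} studied this question for multi-step identification. Their Theorem~2 assumes that the Hessian of the cost with respect to the physical parameters is positive definite at the minimizer for every noise realization. It also assumes that the minimizer is exact when noise and unmodeled dynamics are absent. Its conclusion is
\begin{equation}\label{eq:old}
\|\theta^\star-\bar\theta\|\le M_u\|\eta^u\|+M_z\|\eta^z\|+M_\Delta\|\widetilde\Delta\|.
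\end{equation}
Here $\eta^u,\eta^z$ are the input and output noises, the constants depend on the record, and $\widetilde\Delta$ is the discrepancy between the unmodeled dynamics and the \emph{trained} black model. This last term is large precisely when the black model has absorbed part of the physics, so \eqref{eq:old} does not bound the error in terms of the noise. Including the black-box weights in the Hessian does not help for sparse networks: a neuron with zero output weight leaves its inner weights undetermined.

Three lines of work bear on this difficulty. The first separates the two parts of the model by design, through a minimum-norm or orthogonality requirement \cite{yin,kon,richter}.

The second proves error bounds under a nondegeneracy condition or for special classes. Wang and Hao \cite{wanghao} allow a singular Fisher matrix and obtain a local exponent $1/2$ from second-order coercivity. Petreczky et al.\ \cite{petreczky} derive the rate $\sqrt{\log T}/T^{1/4}$ for stable linear and bilinear systems with bounded stochastic data. Analytic models that are linear in their parameters are treated in \cite{musavi,boulle}, and stable sampling of static $\tanh$ networks with regular parameters in \cite{grohs}.

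The third line, which is the closest to ours, relies on analyticity. Sontag \cite{sontag79} showed that a generic finite input determines the final state of a polynomial system up to indistinguishability; see \cite{sussmann79,wangsontag} for universal inputs of analytic systems. He later showed that $2r+1$ generic experiments suffice for $r$ parameters \cite{sontag02}, a principle extended to inverse problems in \cite{alberti}. These results concern exact data. C\^arstea \cite{carstea} deduces H\"older stability from uniqueness for finite-dimensional analytic inverse problems. The questions we address are whether one trajectory preserves the \emph{best} exponent, and whether that exponent is one when a network is trained together with the physics.

\subsection{Setting and contributions}

We use the framework of \cite{donati} with analytic models, compact parameter sets, a compact invariant state set and a sufficiently long generic input. We obtain the following results.
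\begin{enumerate}[i)]
\item The output difference of two models during one generic input window bounds, linearly, their difference under every continuation of a given length (Theorem~\ref{thm:window}). This is a quantitative form of final-state determination. It needs no observability, invertibility or contraction.
\item The multi-step estimate attains the minimax error exponent of the class (Theorem~\ref{thm:main}). Both hypotheses behind \eqref{eq:old} are dropped, and $\widetilde\Delta$ is replaced by the residual of the \emph{best} black model. The bound is uniform in the record length if the class is contracting or the prediction horizon is fixed.
\item For polynomial physics and saturating networks, the bound is linear when the nonzero first-layer weight vectors are bounded away from zero (Theorem~\ref{thm:net}). The excitability and identifiability conditions involve the physical model only.
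\item In the same setting, near a maximally sparse model, minimizing the number of neurons recovers that number and gives a linear bound with no lower limit on the weights (Theorem~\ref{thm:sparse}). Unpenalized least squares can be much worse (Proposition~\ref{prop:frac}).
\end{enumerate}

Our hypotheses differ from those of \cite{donati}, whose theorem also covers twice differentiable costs and prescribed inputs. Section~\ref{sec:smooth} shows that analyticity cannot be relaxed to smoothness here. Our constants and window length are not effective, and we do not give an algorithm for the nonconvex minimization.

\subsection{Paper organization}

Section~\ref{sec:frame} sets up the problem and defines the exponent. Section~\ref{sec:theory} contains the error bounds, Section~\ref{sec:sparse} treats sparsity, and Section~\ref{sec:ex} works out examples. Section~\ref{sec:concl} concludes. The longer proofs, and the classical facts they use, are in the appendices.

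\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|v|_T\doteq(T^{-1}\sum_{k<T}\|v_k\|^2)^{1/2}$ for the root mean square of a sequence. The ring of germs of real-analytic functions along a compact set $K$ is $\OO(K)$. The positive constants $c,C$ may change from line to line, and $0^0\doteq1$.

\section{System identification framework}\label{sec:frame}

\subsection{System and estimation model}

The data $\widetilde u_k=u_k+\eta^u_k$ and $\widetilde z_k=z_k+\eta^z_k$, $0\le k<T$, come from the system
\[
\mathcal S:\quad x_{k+1}=f(x_k,u_k;\bar\theta)+\Delta(x_k,u_k),\qquad z_k=h(x_k),
\]
where $f,h$ are known and $\bar\theta,x_0,\Delta$ are unknown. The estimation model is
\[
\mathcal M:\quad \widehat x_{k+1}=F(\widehat x_k,\widetilde u_k;p),\qquad \widehat z_k=h(\widehat x_k),
\]
where $F(x,u;p)\doteq f(x,u;\theta)+\delta(x,u;\omega)$ and $p=(\theta,\omega)\in P\doteq\Theta\times\W$.

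\begin{assumption}[analytic model class]\label{as:an}
The sets $U\subset\R^{n_u}$ and $\Theta$ are compact boxes with nonempty interior. The sets $X\subset\R^{n_x}$ and $\W$ are nonempty, compact and semialgebraic, and $X$ is convex. The maps $F$ and $h$ are real analytic near $X\times U\times P$ and $X$, respectively, and $F(X\times U\times P)\subseteq X$. Finally, $\bar\theta\in\Theta$, $x_k\in X$ and $u_k,\widetilde u_k\in U$.
\end{assumption}

No regularity is required of $\Delta$. Let $L\ge1$ be a Lipschitz constant of $F$ and $h$ on these compact sets. We call the class \emph{contracting} if, for some $j$, the Jacobian of the $j$-step state map with respect to the initial state has norm at most $1/2$ on $X\times U^j\times P$. This property is assumed only where stated.

\begin{problem}[multi-step identification]\label{pr:id}
Fix a prediction horizon $\ell\le T$. Simulate $\mathcal M$, restarting it from a free state in $X$ at each multiple of $\ell$. Minimize $|\widehat z-\widetilde z|_T$ over $p\in P$ and these states. An estimate $p^\star=(\theta^\star,\omega^\star)$, with its initial states, is \emph{$\tau$-optimal} if its cost exceeds the minimum by at most $\tau$.
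\end{problem}

\begin{remark}[penalties and local solutions]
The choice $\ell=T$ is the full simulation used in \cite{donati}. A minimizer of $|\widehat z-\widetilde z|_T^2$ plus sparsity or physics-based penalties with total value in $[0,\gamma]$ is $\sqrt\gamma$-optimal. Any estimate with cost at most $\mu$ is $\mu$-optimal, however it was computed.
\end{remark}

\subsection{Identifiability exponent}

A pair of initialized models is a point $\zeta=(x,p,x',p')$ of $Z\doteq(X\times P)^2\subset\R^{n_\zeta}$. Let $e_k(\zeta,u)$ be the difference of their outputs at time $k$ under a common input $u$. Its components belong to $\OO(Z\times U^k)$. The largest difference that an experiment can expose by time $T$ is
\[
D_T(\zeta)\doteq\max_{u\in U^T}\max_{k\le T}\|e_k(\zeta,u)\|.
\]

\begin{lemma}[finite test horizon]\label{lem:N}
Under Assumption~\ref{as:an}, there are $N\ge1$ and constants $C_T\ge1$ such that $D_T\le C_TD_N$ on $Z$ for all $T$. If the class is contracting, $C_T$ can be chosen independent of $T$.
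\end{lemma}

The proof is in Appendix~\ref{app:N}. We put $D\doteq D_N$ and define
\[
d(p,p')\doteq\min_{x,x'\in X}D(x,p,x',p'),\qquad
\psi(t)\doteq\max\{\|\theta-\theta'\|:\ d(p,p')\le t\}.
\]
The function $\psi$ is bounded, nondecreasing and definable in the sense of Appendix~\ref{app:facts}. Since $D$ is Lipschitz and vanishes on identical pairs, $\psi(t)\ge ct$ for small $t$. By fact (A2) of that appendix, there is a unique rational $\alpha\in[0,1]$ with
\begin{equation}\label{eq:alpha}
\psi(t)\le Ct^\alpha\quad(t\ge0),\qquad \psi(t)\ge ct^\alpha\quad(0<t\le1).
\end{equation}

\begin{definition}[identifiability exponent]
The number $\alpha$ is the \emph{identifiability exponent} of the model class.
\end{definition}

By Lemma~\ref{lem:N}, $\alpha$ does not depend on the choice of $N$. By compactness, $\alpha>0$ exactly when initialized models with the same input-output map have the same $\theta$. Neither $\omega$ nor the state has to be identifiable.

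\section{Theoretical properties}\label{sec:theory}

\subsection{Informative inputs}

In the definition of $D$, each pair of models has its own test input. In Problem~\ref{pr:id}, one input must serve for all pairs, and the system cannot be reset between tests. The next theorem shows that this costs only a constant factor.

\begin{theorem}[generic input window]\label{thm:window}
Under Assumption~\ref{as:an}, there are an integer $T_0\ge2$, an open set $\G\subset U^{T_0}$ of full Lebesgue measure, and a continuous function $\kappa:\G\to(0,1]$ such that
\begin{equation}\label{eq:window}
\kappa(v)\,D(\zeta^+)\le\Big(\sum_{k<T_0}\|e_k(\zeta,v)\|^2\Big)^{1/2}
\qquad\text{for all }v\in\G,\ \zeta\in Z.
\end{equation}
Here $\zeta^+$ is the pair reached from $\zeta$ under the input $v$.
\end{theorem}

The proof is in Appendix~\ref{app:window}.

\begin{definition}[exciting input]
Let $\K\subset\G$ be compact. An input of length $T\ge T_0$ is \emph{$\K$-exciting} if at least half of its $\lfloor T/T_0\rfloor$ consecutive disjoint windows of length $T_0$ lie in $\K$.
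\end{definition}

Almost every input of a given length $T\ge T_0$ is $\K$-exciting for some $\K$. One set $\K$ serves for all $T$ if the input repeats an element of $\G$. For i.i.d.\ inputs with a density, choose $\K$ of probability at least $3/4$. By Hoeffding's inequality, the input is then $\K$-exciting with probability at least $1-e^{-\lfloor T/T_0\rfloor/8}$.

\subsection{Estimation error bound}

Take any $\bar\omega\in\W$ as a comparison black model, and set
\[
\bar p\doteq(\bar\theta,\bar\omega),\qquad r_k\doteq\Delta(x_k,u_k)-\delta(x_k,u_k;\bar\omega).
\]
Let $\lambda_j$ be the Lipschitz constant on $X$ of the $j$-step state map of $\bar p$, maximized over the inputs, with $\lambda_0\doteq1$. The perturbation level is
\begin{equation}\label{eq:eps}
\eps\doteq|\eta^z|_T+\Gamma_\ell\big(|\eta^u|_T+|r|_T\big),\qquad \Gamma_\ell\doteq\sum_{j<\ell}\lambda_j .
\end{equation}

\begin{theorem}[sharp parametric error bound]\label{thm:main}
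Let Assumption~\ref{as:an} hold.
\begin{enumerate}[a)]
\item Let $u$ be $\K$-exciting, and let $\ell$ be equal to $T$ or to a multiple of $T_0$. For every $\tau$-optimal estimate and every $\bar\omega\in\W$,
\begin{equation}\label{eq:main}
d(p^\star,\bar p)\le M(\eps+\tau),\qquad \|\theta^\star-\bar\theta\|\le M(\eps+\tau)^\alpha,
\end{equation}
where $M$ depends only on the model class and on $\K$.
\item For every $T$ there is $c_T>0$ with the following property. Take any $t\in(0,1]$, any rule for choosing $T$ inputs in $U$, possibly by output feedback, and any estimator. Its error is at least $c_Tt^\alpha$ for some system in the model class, with $\eta^u=0$ and $\max_k\|\eta^z_k\|\le t$. For a contracting class, $c_T$ is independent of $T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}[comparison with the earlier bound]
The choice $\bar\omega=\omega^\star$ gives a residual of the kind appearing in \eqref{eq:old}, but \eqref{eq:main} may be minimized over $\bar\omega$. The residual term therefore disappears whenever the black model can represent $\Delta$. Moreover, if any experiment and estimator satisfy a linear noise bound uniformly on the class, part~b) forces $\alpha=1$. Part~a) then gives a linear bound for the multi-step estimate.
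\end{remark}

\begin{remark}[long records]
The horizon enters \eqref{eq:main} only through $\Gamma_\ell$. This gain is bounded for contracting classes, and it does not grow with $T$ when $\ell$ is fixed. The output-noise term is uniform in $T$ for every class, even with $\ell=T$ and chaotic dynamics.
\end{remark}

Random noise averages out, which a bound in terms of noise norms cannot show. The following corollary is also proved in Appendix~\ref{app:main}.

\begin{corollary}[Gaussian output noise]\label{cor:gauss}
Let Assumption~\ref{as:an} hold for a contracting class containing $\mathcal S$. Let $u$ be a fixed $\K$-exciting input, let $\eta^u=0$, and let the entries of $\eta^z$ be i.i.d.\ centered Gaussian with a fixed positive variance. With probability at least $1-1/T$, every solution of Problem~\ref{pr:id} with $\ell=T$ satisfies
\[
\|\theta^\star-\bar\theta\|\le C\,(T^{-1}\log T)^{\alpha/2}.
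\]
Conversely, every estimator has error at least $cT^{-\alpha/2}$ with probability at least $1/4$ for some system in the class. Both constants are independent of $T$.
\end{corollary}

\subsection{Saturating black models}

We now determine the exponent for networks with trained inner weights.

\begin{assumption}[saturating first layer]\label{as:net}
With $\xi=(x,u)$, the black model is
\[
\delta(\xi;\omega)=g\big(\sigma_1(w_1^\top\xi+b_1),\dots,\sigma_m(w_m^\top\xi+b_m);\omega\big).
\]
The $w_j,b_j$ are among the entries of $\omega$, and $g$ is analytic near $\R^m\times\W$. Each $\sigma_j$ is analytic on $\R$ and has finite limits $\sigma_j^\pm$ at $\pm\infty$. There, $\sigma_j-\sigma_j^\pm$ and all its derivatives decay faster than every power.
\end{assumption}

This covers the black models of \cite{donati} with logistic or $\tanh$ basis functions. It also covers deep networks with such a first layer and arbitrary globally analytic later layers. Some restriction on the first layer is needed, because $\operatorname{softplus}(y)-\operatorname{softplus}(-y)=y$ imitates a linear physical term exactly.

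The second hypothesis concerns the physical model with offsets $o_k\in\R^{n_x}$ that do not depend on the input:
\begin{equation}\label{eq:offset}
x_{k+1}=f(x_k,u_k;\theta)+o_k,\qquad z_k=h(x_k).
\end{equation}

\begin{assumption}[physical model]\label{as:phys}
The map $h$ is polynomial, and $f$ is polynomial in $(x,u)$ with coefficients analytic near $\Theta$. For some $\nu\ge1$, system \eqref{eq:offset} has the following properties.
\begin{enumerate}[i)]
\item (excitability) For all $\theta\in\Theta$, $x_0\in\R^{n_x}$, offsets $o$ and vectors $a\ne0$, the polynomial $a^\top x_\nu$ in the inputs is not constant.
\item (stable identifiability) Let $\Pi(\theta,x_0,o)$ collect the coefficients of $z_0,\dots,z_\nu$ as polynomials in the inputs. For each bounded set of initial states and offsets there is $C$ such that, on this set and for $\theta,\theta'\in\Theta$,
\[
\|\theta-\theta'\|\le C\|\Pi(\theta,x_0,o)-\Pi(\theta',x_0',o')\|.
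\]
\end{enumerate}
\end{assumption}

Both properties persist when $\nu$ is increased. Section~\ref{sec:hidden} verifies them for two families with unmeasured states. Define
\[
\rho(\omega)\doteq\min\big(\{1\}\cup\{\|w_j\|:\ w_j\ne0\}\big).
\]

\begin{theorem}[linear parametric error bound]\label{thm:net}
Under Assumptions~\ref{as:an}--\ref{as:phys}, there are $C>0$ and $\beta\ge0$ such that
\begin{equation}\label{eq:sep}
\|\theta-\theta'\|\le C\min\{\rho(\omega),\rho(\omega')\}^{-\beta}\,d(p,p')\qquad\text{for all }p,p'\in P.
\end{equation}
In particular, $\alpha>0$. If $\inf_\W\rho>0$, then $\alpha=1$, and in the setting of Theorem~\ref{thm:main}a)
\[
\|\theta^\star-\bar\theta\|\le M\Big(|\eta^z|_T+\Gamma_\ell|\eta^u|_T+\Gamma_\ell|r|_T+\tau\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:net}. Neurons may coincide, cancel or have zero output weight, and no penalty or orthogonality is imposed. The proof considers large inputs, but only through analytic continuation: the experiment stays in $U$. The constants depend on the class, including the size of the network.

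\section{Maximum sparsity recovery}\label{sec:sparse}

\subsection{Problem definition}

For multi-step models, Theorem~6 of \cite{donati} certifies maximum sparsity in a linearization around the estimate. Theorem~7 there argues that sparsity benefits the physical parameters, without giving a rate. We quantify this benefit for the nonlinear problem.

Since inner weights are trained, we measure sparsity by $s(\omega)\doteq\#\{j:w_j\ne0\}$. For a shallow network, this counts basis functions up to a constant term, as an unused neuron can be given $w_j=0$ without changing $\delta$.

\begin{definition}[maximally sparse model]
A model $\bar p$ is \emph{maximally sparse} if every $p\in P$ with $d(p,\bar p)=0$ has $s(\omega)\ge s(\bar\omega)$.
\end{definition}

\begin{problem}[multi-step sparsity problem]\label{pr:sparse}
Minimize $s(\omega)$ over the variables of Problem~\ref{pr:id}, subject to $|\widehat z-\widetilde z|_T\le\mu$.
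\end{problem}

\subsection{Optimality of the physical parameters}

\begin{theorem}[maximum sparsity and linear error]\label{thm:sparse}
Let Assumptions~\ref{as:an}--\ref{as:phys} hold and let $\bar p$ be maximally sparse. There are $\mu_0,M'>0$, depending only on the class, $\K$ and $\bar p$, with the following property. If $u,\ell$ are as in Theorem~\ref{thm:main}a) and $L^2\eps\le\mu\le\mu_0$, then Problem~\ref{pr:sparse} is feasible and all its solutions satisfy
\[
s(\omega^\star)=s(\bar\omega),\qquad\|\theta^\star-\bar\theta\|\le M'\mu .
\]
\end{theorem}

\begin{proof}
We claim that there are $d_0,\rho_0>0$ such that
\[
s(\omega)\le s(\bar\omega),\quad d(p,\bar p)\le d_0
\quad\Longrightarrow\quad s(\omega)=s(\bar\omega),\quad\rho(\omega)\ge\rho_0 .
\]
Otherwise there is a convergent sequence $p_i$ with $s(\omega_i)\le s(\bar\omega)$ and $d(p_i,\bar p)\to0$, along which either $s(\omega_i)<s(\bar\omega)$ or $\rho(\omega_i)\to0$. In both cases its limit $p$ has $s(\omega)<s(\bar\omega)$. Continuity gives $d(p,\bar p)=0$, which contradicts maximum sparsity.

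By \eqref{eq:fit} in Appendix~\ref{app:main}, $\bar p$ is feasible, so $s(\omega^\star)\le s(\bar\omega)$. Feasible points are $\mu$-optimal, so $d(p^\star,\bar p)\le2M\mu$. With $\mu_0=d_0/(2M)$ the claim applies, and \eqref{eq:sep} gives the error bound.
\end{proof}

\begin{remark}[relaxations]
The theorem applies to every feasible model with $s(\omega)\le s(\bar\omega)$, including one found by an $\ell_1$ penalty followed by pruning. It does not assert that such a procedure always finds one.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Physical models with unmeasured states}\label{sec:hidden}

Let $f=A(\theta)x+B(\theta)u$ and $h=Hx$, with $(A(\theta),B(\theta))$ controllable on $\Theta$. The Markov parameters $HA^kB$, $k<2n_x$, are entries of $\Pi$ for $\nu=2n_x$, whatever the offsets. Hence Assumption~\ref{as:phys} holds if the map from $\theta$ to these parameters is injective, with injective Jacobian, on $\Theta$.

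Next consider a Duffing oscillator with step $T_s>0$, position $z$ and unmeasured velocity $v$:
\[
z_{k+1}=z_k+T_sv_k,\qquad
v_{k+1}=v_k+T_s(-\theta_1z_k-\theta_2v_k-\theta_3z_k^3+\theta_4u_k).
\]
Suppose that $\theta_4\ne0$ on $\Theta$. With arbitrary offsets in both equations, $(u_0,u_1)\mapsto(z_2,v_2)$ is an affine bijection, which gives excitability. Eliminating the velocity yields
\[
z_4-2z_3+z_2=T_s^2(-\theta_1z_2-\theta_3z_2^3+\theta_4u_2)-T_s\theta_2(z_3-z_2)+\text{const}.
\]
The polynomials $1,z_2,z_2^3,z_3-z_2,u_2$ are linearly independent. Matching coefficients thus gives a linear system of full column rank for $\theta$ and the constant, with entries polynomial in $\Pi$. Its least-squares solution is analytic in $\Pi$ wherever the rank is full, hence Lipschitz on compact subsets. Assumption~\ref{as:phys} holds with $\nu=4$.

Whenever $X$ is invariant and $\inf_\W\rho>0$, all four parameters are therefore recovered with linear error from position data, although a saturating network acts on both equations.

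\subsection{Vanishing inner weights}

Consider $z=x$ and
\begin{equation}\label{eq:ex}
F=\theta u+\sum_{j=1}^m\Omega_j\tanh(w_ju),\qquad\theta\in[1,2],\quad|u|,|\Omega_j|,|w_j|\le1,
\end{equation}
with $X=[-m-2,m+2]$. Assumptions~\ref{as:an}--\ref{as:phys} hold, but $\inf_\W\rho=0$.

\begin{proposition}[exact fractional exponent]\label{prop:frac}
The class \eqref{eq:ex} has $\alpha=1/(4m+1)$. Moreover, let $\bar\theta=3/2$, $\Delta=0$ and $\eta^u=0$. For every input and every small $\eps>0$, there is an output noise bounded by $\eps$ for which Problem~\ref{pr:id} has a zero-cost solution with $|\theta^\star-\bar\theta|\ge c\,\eps^{1/(2m+1)}$.
\end{proposition}

\begin{proof}
Fix distinct $v_1,\dots,v_n\in(0,1]$. The matrix $(v_j^{2i+1})_{0\le i<n,\,1\le j\le n}$ is invertible. So there are $a_j\in[-1,1]$ with $\sum_j a_jv_j=a\ne0$ and $\sum_j a_jv_j^{2i+1}=0$ for $1\le i<n$. Uniformly on $U$,
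\[
\sum_ja_j\tanh(tv_ju)=atu+O(t^{2n+1}).
\]
For $n=m$, this network with $\theta=\bar\theta-at$ fits exactly a record with noise $O(t^{2m+1})$, which proves the second assertion. For $n=2m$, dividing the neurons between two models gives $\alpha\le1/(4m+1)$.

Conversely, with $n=2m$, any pair of models has
\[
e_1=(\theta-\theta')u+\sum_{j\le n}a_j\tanh(w_ju),\qquad|a_j|,|w_j|\le1.
\]
Put $S_i=\sum_ja_jw_j^{2i+1}$. All odd Taylor coefficients of $\tanh$ are nonzero. By Lemma~\ref{lem:div} in Appendix~\ref{app:N}, each $u$-derivative of $e_1$ is $O(D)$. Hence $|\theta-\theta'+S_0|\le CD$ and $|S_i|\le CD$ for $1\le i\le n$.

For $t\in(0,1]$, let $Q(y)=\prod_{|w_j|>t}(1-y/w_j^2)$. Then $Q(w_j^2)=0$ if $|w_j|>t$, and $|Q(w_j^2)|\le1$ otherwise. Thus $|\sum_ja_jw_jQ(w_j^2)|\le nt$. Since $Q(0)=1$ and its other coefficients are $O(t^{-2n})$, we get $|S_0|\le nt+Ct^{-2n}D$. Optimizing over $t$ gives $|\theta-\theta'|\le CD^{1/(4m+1)}$.
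\end{proof}

In this example the squared cost has a positive Hessian in $\theta$ as soon as $\widetilde u_0\ne0$. The Hessian condition of \cite{donati} therefore does not make the error proportional to the noise. For the same true system and an exciting input, Problem~\ref{pr:sparse} with $\mu=L^2\eps$ has error $O(\eps)$ by Theorem~\ref{thm:sparse}.

\subsection{A smooth class that is not analytic}\label{sec:smooth}

We adapt the usual bump-function obstruction to finite identification; cf.\ \cite{sontag02}. Let $b:\R\to[0,1]$ be smooth with compact support and $b(0)=1$. Take $z=x$, $X=[-1,1]$ and
\[
F=\theta+e^{-1/\omega_1^2}\big(b((u-\omega_2)/\omega_1)-1\big),\qquad\theta,u,\omega_1,\omega_2\in[0,1],
\]
with $F=\theta$ at $\omega_1=0$. This map is $C^\infty$. Since $\max_uF=\theta$, we have $|\theta-\theta'|\le D_1$. Given a finite record, however, choose $\omega_2$ different from all its inputs and $\omega_1$ small. The outputs then equal those of the purely physical model with parameter $\theta-e^{-1/\omega_1^2}$. No finite input identifies $\theta$ on this class, even without noise.

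\section{Conclusions and future works}\label{sec:concl}

For compact analytic model classes with an invariant state set, multi-step identification from one long generic record attains the best possible error exponent. Under Assumptions~\ref{as:net} and~\ref{as:phys}, the only obstacle to a linear bound is a first-layer weight vector tending to zero. A lower limit on these weights removes it, and so does sparsity minimization near a maximally sparse model. It remains to find effective bounds on $T_0$ and $M$, to extend Theorem~\ref{thm:net} beyond polynomial physics, and to decide when an $\ell_1$ penalty retains the conclusion of Theorem~\ref{thm:sparse}.

\appendix

\section{Results from analytic geometry}\label{app:facts}

Let $\R\{y\}$ be the ring of convergent power series in finitely many variables, with maximal ideal $\mathfrak m$. The Hilbert--Samuel function of an ideal $I$ is $H_I(l)\doteq\dim\R\{y\}/(I+\mathfrak m^{l+1})$. These functions are ordered pointwise. We use four known facts.

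\begin{enumerate}[(\textrm{A}1)]
\item If $K$ is compact and semialgebraic, $\OO(K)$ is Noetherian \cite{frisch}. Every ideal of $\R\{y\}$ satisfies $I=\bigcap_l(I+\mathfrak m^{l})$, by Krull's intersection theorem. In particular, $I\subseteq I'$ implies $H_I\ge H_{I'}$, with equality only if $I=I'$.

\item Call a set \emph{definable} if it is globally subanalytic, and a function definable if its graph is \cite{bm,vdd}. Definable sets include semialgebraic sets and graphs of elements of $\OO(K)$ over compact semialgebraic $K$. They are closed under products, Boolean operations and projections, and have these properties.
\begin{itemize}
\item A definable subset of $\R^n$ with empty interior has dimension less than $n$, and its closure has measure zero.
\item Projection does not increase dimension. If all fibers have dimension at most $i$, it lowers dimension by at most $i$.
\item A definable function on a box is continuous outside a closed definable set of lower dimension.
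\item If $a$ is in the closure of a bounded definable set, there is a curve, analytic near $t=0$, that starts at $a$ and lies in the set for small $t>0$.
\item As $t\downarrow0$, a definable function of $t$ is either eventually zero or asymptotic to a nonzero multiple of a rational power of $t$.
\end{itemize}

\item Every infinite sequence of Hilbert--Samuel functions of ideals of $\R\{y\}$ has an infinite nondecreasing subsequence. Indeed, passing to initial ideals reduces this to monomial ideals, which have no infinite antichain \cite{maclagan} and no infinite strictly ascending chain. See also \cite{cjs}.

\item Let $\phi$ be a finite vector of functions holomorphic near a point, and let $B$ be a complex neighborhood of that point. There are a smaller neighborhood $B'$ and a constant $C$ such that $|\chi|\le C\sup_B|\chi|\cdot\|\phi\|$ on $B'$, for every bounded holomorphic $\chi$ on $B$ whose germ lies in the ideal $(\phi)$. This is Cartan's division theorem with bounds \cite[Ch.~II, Sec.~D]{gr}.
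\end{enumerate}

\section{Proof of Lemma~\ref{lem:N}}\label{app:N}

\begin{lemma}[division with parameters]\label{lem:div}
Let $V$ be a compact box with nonempty interior, let $\chi\in\OO(Z\times V)$, and let $\phi$ be a finite vector with entries in $\OO(Z)$. Suppose that $\chi(\cdot,v)\in(\phi)$ for all $v\in V$. Then $\chi$, and each of its partial derivatives in $v$, is bounded in modulus by a constant times $\|\phi(\zeta)\|$ on $Z\times V$.
\end{lemma}

\begin{proof}
Fix $(\zeta^0,v^0)\in Z\times V$ and $l\ge0$. For $v\in V$, the $l$-jet of $\chi(\cdot,v)$ at $\zeta^0$ lies in the finite-dimensional space of $l$-jets of elements of $(\phi)$. Differentiating in the interior of $V$ and using continuity, we see that the same holds for all $v$-derivatives at $v^0$. Taylor expansion in $v-v^0$ gives $\chi\in(\phi)+\mathfrak m^{l+1}$ in the local ring at $(\zeta^0,v^0)$. By (A1), $\chi=\sum_ib_i(\zeta,v)\phi_i(\zeta)$ near that point, with analytic $b_i$. Differentiation in $v$ and compactness finish the proof.
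\end{proof}

Consider the ideal of $\OO(Z)$ generated by the components of $e_k(\cdot,u)$, for all $k$ and all inputs in $U$. By (A1), finitely many of these components generate it. Collect them in $\phi$, and let $N\ge1$ bound their time indices. Then $\|\phi\|\le CD_N$, while Lemma~\ref{lem:div} gives
\begin{equation}\label{eq:phi}
D_T\le C_T\|\phi\|\qquad\text{on }Z.
\end{equation}
This proves the first assertion.

Now let the class be contracting, and let $\Phi$ be the $j$-step map in the definition. By compactness, there are $a>0$ and $A\ge1$ with the following properties. Suppose that $(x^0,p^0)\in X\times P$, that $x,p$ are complex with $\|x-x^0\|,\|p-p^0\|\le a$, and that the inputs lie in $U$. Then the states and outputs up to time $j$ are holomorphic and uniformly bounded, $\|\partial_x\Phi\|\le3/4$, and $\|\partial_p\Phi\|\le A$.

If also $\|p-p^0\|\le a/(4A)$, then $\|\Phi(x,u,p)-\Phi(x^0,u,p^0)\|\le a$. By induction, all model outputs, at all times, are holomorphic and uniformly bounded on complex balls of a fixed radius around the points of $X\times P$. Apply (A4) at each point of $Z$ and take a finite subcover. This gives \eqref{eq:phi} with a constant independent of $T$. \qed

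\section{Proof of Theorem~\ref{thm:window}}\label{app:window}

The dimension count in Step~3 follows the idea of \cite{sontag79,sontag02}. We apply it to ideals instead of zero sets, which yields a linear inequality. Step~1 is the usual finiteness argument for Hilbert--Samuel strata; cf.\ \cite{cjs}.

Split the input into blocks $v_1,v_2,\ldots\in V\doteq U^N$. For $j\ge0$, let $I_j\subseteq\R\{y_1,\dots,y_{n_\zeta}\}$ be generated by the components of
\[
y\mapsto e_k(\zeta+y,(v_1,\dots,v_j)),\qquad k\le jN.
\]
Let $H_j$ be its Hilbert--Samuel function. Both depend on $(\zeta,v_1,\dots,v_j)\in Z\times V^j$, and $I_{j-1}\subseteq I_j$.

\emph{Step 1: each $H_j$ takes finitely many values.}
The number $H_j(l)$ is the codimension of the span of the $l$-jets of the generators multiplied by monomials of degree at most $l$. Thus, for a fixed Hilbert--Samuel function $H$, the set $\{H_j\ge H\}$ is the common zero set of a family of minors in $\OO(Z\times V^j)$. Finitely many of them suffice by (A1), so this set is definable.

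If $H_j$ took infinitely many values, (A3) would give distinct attained values $H^1\le H^2\le\cdots$. The zero sets $\{H_j\ge H^i\}$ would decrease strictly, contradicting (A1). Hence the set $\mathcal H_j$ of values is finite. Each level set of $H_j$ is a finite Boolean combination of the sets above, and is definable.

\emph{Step 2: the ideals must often stall.}
Call $j\ge1$ a \emph{stall} if $I_j=I_{j-1}$, or equivalently if $H_j=H_{j-1}$. Consider the tree of finite sequences $H^0\ge\dots\ge H^j$, with $H^i\in\mathcal H_i$, in which at most $n_\zeta$ consecutive pairs are equal. It is finitely branching by Step~1. An infinite branch would eventually decrease strictly, contradicting (A3). By K\"onig's lemma the tree is finite. So there is $J$ such that every point of $Z\times V^J$ has at least $n_\zeta+1$ stalls. Put $T_0\doteq JN$.

\emph{Step 3: generically, some stall is complete.}
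Call a stall $j$ \emph{complete} if it remains a stall when $v_j$ is replaced by any element of $V$, and \emph{accidental} otherwise. These are definable conditions on $(\zeta,v_1,\dots,v_j)$.

Fix $\zeta,v_1,\dots,v_{j-1}$. The blocks $v_j$ that produce a stall form the zero set $\{H_j\ge H_{j-1}\}$ of a family of analytic functions on the box $V$. It is all of $V$ or has empty interior. The blocks that produce an accidental stall therefore form a set of dimension at most $\dim V-1$.

Now prescribe $n_\zeta+1$ indices, and consider the points of $Z\times V^J$ at which all of them are accidental stalls. Project away $v_J,\dots,v_1$ in turn. By (A2), this set has dimension at most
\[
n_\zeta+J\dim V-(n_\zeta+1)<J\dim V.
\]
Let $\mathcal B\subset V^J$ be the union of the projections of these finitely many sets. It is definable and has dimension less than $J\dim V$. By Step~2, if $v\notin\mathcal B$, then \emph{every} $\zeta\in Z$ has a complete stall.

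\emph{Step 4: the inequality.}
Fix $v\notin\mathcal B$ and $\zeta^0\in Z$, with complete stall $j$. Let $\Phi(\zeta)\in Z$ be the pair reached after the blocks $v_1,\dots,v_{j-1}$. With $\phi$ as in Appendix~\ref{app:N}, each entry of $\phi\circ\Phi$ is a component of
\[
e_{(j-1)N+k}\big(\cdot,(v_1,\dots,v_{j-1},v')\big)
\]
for some $k\le N$ and $v'\in V$. Since the stall is complete, its germ at $\zeta^0$ lies in $I_{j-1}$. For $\zeta\in Z$ near $\zeta^0$, \eqref{eq:phi} now gives
\[
D(\zeta^+)\le D_{T_0+N}(\Phi(\zeta))\le C\|\phi(\Phi(\zeta))\|\le C\max_{k\le(j-1)N}\|e_k(\zeta,v)\|.
\]
As $Z$ is compact and $(j-1)N<T_0$, \eqref{eq:window} holds on $Z$ with some positive constant.

For each $v\in V^J$, let $\kappa(v)$ be the largest constant in $[0,1]$ for which \eqref{eq:window} holds on $Z$. This function is definable, and positive outside $\mathcal B$. To obtain $\G$, remove from the interior of $V^J$ the closure of $\mathcal B$ and a closed set of lower dimension containing the discontinuities of $\kappa$. \qed

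\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:gauss}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part a).} Simulate $\bar p$ with the input $\widetilde u$, restarting from the true state at each multiple of $\ell$. Denote the resulting states and outputs by $\bar x,\bar z$. The one-step defects of the true trajectory satisfy
\[
\|x_{i+1}-F(x_i,\widetilde u_i;\bar p)\|\le\|r_i\|+L\|\eta^u_i\|.
\]
Both points on the left lie in $X$. If $k_0$ is the last restart not after $k$, telescoping gives
\[
\|x_k-\bar x_k\|\le\sum_{i=k_0}^{k-1}\lambda_{k-1-i}\big(\|r_i\|+L\|\eta^u_i\|\big).
\]
Young's convolution inequality then yields
\begin{equation}\label{eq:fit}
|\bar z-\widetilde z|_T\le|\eta^z|_T+L\Gamma_\ell\big(|r|_T+L|\eta^u|_T\big)\le L^2\eps .
\end{equation}
Hence a $\tau$-optimal estimate has $|\widehat z-\bar z|_T\le2L^2\eps+\tau$. By \eqref{eq:alpha}, it remains to prove that
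\begin{equation}\label{eq:lower}
d(p^\star,\bar p)\le C\big(|\widehat z-\bar z|_T+|\eta^u|_T\big),
\end{equation}
with $C$ depending only on the class and $\K$.

Choose $a>0$ such that the closed $a$-neighborhood $\K'$ of $\K$ lies in $\G$, and let $\kappa_0=\min_{\K'}\kappa>0$. There are $n=\lfloor T/T_0\rfloor\ge T/(2T_0)$ windows. If the input noise has norm greater than $a$ on more than $n/4$ of them, then $|\eta^u|_T\ge a/\sqrt{8T_0}$. In that case \eqref{eq:lower} holds because $d$ is bounded.

Otherwise at least $n/4$ windows of $\widetilde u$ lie in $\K'$. On one of these, the sum of $\|\widehat z_k-\bar z_k\|^2$ is at most $8T_0|\widehat z-\bar z|_T^2$. No restart occurs strictly inside a window. Theorem~\ref{thm:window} therefore gives $\kappa_0\,d(p^\star,\bar p)\le\sqrt{8T_0}\,|\widehat z-\bar z|_T$, which proves \eqref{eq:lower}.

\emph{Part b).} This is the two-point argument of worst-case estimation \cite{milanese}. Choose $\zeta$ with $D(\zeta)\le t/C_T$ and $\|\theta-\theta'\|=\psi(t/C_T)$. By Lemma~\ref{lem:N}, the two outputs differ by at most $t$ up to time $T$, under every input. The noise-free record of the first model is thus also a record of the second with admissible noise, under the same input rule. For one of the two, the error is at least $\psi(t/C_T)/2\ge cC_T^{-\alpha}t^\alpha$. \qed

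\subsection{Proof of Corollary~\ref{cor:gauss}}

We combine \eqref{eq:lower} with a standard covering argument. By the holomorphic extension in Appendix~\ref{app:N} and Cauchy's estimates, model outputs are Lipschitz in $(x_0,p)$, uniformly in time and input. Let $y(x_0,p)$ be the stacked difference between the model output and the noise-free output. A $1/T$-net of $X\times P$ with at most $CT^{n_\zeta}$ points approximates every $y$ within $C/\sqrt T$.

With probability at least $1-1/T$, the stacked noise satisfies $\|\eta^z\|\le C\sqrt T$, and $\langle\eta^z,y\rangle\le C\sqrt{\log T}\,\|y\|$ at all points of the net. On this event, a minimizer satisfies
\[
\|y^\star\|^2\le2\langle\eta^z,y^\star\rangle\le C\sqrt{\log T}\,\|y^\star\|+C.
\]
Thus $|\widehat z-\bar z|_T\le C(T^{-1}\log T)^{1/2}$, and \eqref{eq:lower} and \eqref{eq:alpha} give the upper bound.

Let $\varsigma^2$ be the noise variance. For the converse, take the pair from part~b) with $t=\min\{1,\varsigma\}/\sqrt T$. The two laws of the record have Kullback--Leibler divergence at most $1/2$, hence total variation distance at most $1/2$. Under one of them, the error is at least $\|\theta-\theta'\|/2\ge cT^{-\alpha/2}$ with probability at least $1/4$. \qed

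\section{Proof of Theorem~\ref{thm:net}}\label{app:net}

Analytic continuation and behavior at infinity are classical tools for proving uniqueness of network weights \cite{sussmann92}. We apply them to every Taylor coefficient along a curve of models, which gives a quantitative statement.

Fix $\rho_0\in(0,1]$. Let $Z_0$ be the compact semialgebraic subset of $Z$ on which $\rho(\omega),\rho(\omega')\ge\rho_0$. We first prove that
\begin{equation}\label{eq:goal}
\|\theta-\theta'\|\le CD_{2\nu}(\zeta)\qquad\text{on }Z_0.
\end{equation}

\emph{Step 1: reduction to a curve.}
Suppose that \eqref{eq:goal} fails for every $C$. The definable set
\[
\{(\zeta,a)\in Z_0\times(0,1]:\ D_{2\nu}(\zeta)<a\|\theta-\theta'\|\}
\]
then has a point with $a=0$ in its closure. By (A2), there are an analytic curve $\zeta(t)$, lying in $Z_0$ for small $t\ge0$, and an integer $q\ge0$ with
\begin{equation}\label{eq:order}
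\|\theta(t)-\theta'(t)\|\ge ct^q,\qquad D_{2\nu}(\zeta(t))=O(t^{q+1})\qquad(t\downarrow0).
\end{equation}
By the definition of $Z_0$, each first-layer weight vector of either model satisfies $w_j(t)\equiv0$ or $w_j(0)\ne0$.

Write $u=(u_0,\dots,u_{2\nu-1})$. For $k\le2\nu$, the Taylor coefficients in $t$ of $e_k(\zeta(t),u)$ are analytic on all of $\R^{2\nu n_u}$, by Assumptions~\ref{as:net} and~\ref{as:phys}. Those of order at most $q$ vanish on $U^{2\nu}$, and hence everywhere. From now on we compute in $R\doteq\R[t]/(t^{q+1})$, evaluating analytic functions by their Taylor expansions. The states of the two models then satisfy
\begin{equation}\label{eq:equal}
h(x_k(u))=h(x_k'(u))\quad\text{over }R,\qquad k\le2\nu,\quad u\in\R^{2\nu n_u}.
\end{equation}

\emph{Step 2: saturation on a cone.}
Given a nonempty open cone of inputs, write $a(u)\simeq b(u)$ if every $t$-coefficient of $a-b$ decays faster than all powers of $\|u\|$ as $u\to\infty$ in the cone. A superscript $0$ denotes the coefficient of $t^0$.

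We claim that any such cone contains a smaller one on which $x_k\simeq X_k$ for all $k\le2\nu$. Here $X_k$ is a polynomial over $R$ in $u_0,\dots,u_{k-1}$, and
\begin{equation}\label{eq:poly}
X_{k+1}=f(X_k,u_k;\theta(t))+O_k ,
\end{equation}
where $O_k$ is a polynomial over $R$ in $u_0,\dots,u_k$. Moreover, $O_k^0$ is independent of $u$ for all $k$, and $O_k$ itself is independent of $u$ for $k\ge\nu$.

Start with $X_0=x_0$, and suppose that $X_0,\dots,X_k$ have been constructed. The argument $a_j$ of neuron $j$ at time $k$ satisfies
\[
a_j\simeq A_j\doteq w_j(t)^\top(X_k,u_k)+b_j(t),
\]
so its coefficients grow at most polynomially on the cone. The output of the neuron is
\begin{equation}\label{eq:taylor}
\sigma_j(a_j)=\sum_{i=0}^q\frac{\sigma_j^{(i)}(a_j^0)}{i!}\,(a_j-a_j^0)^i .
\end{equation}
Treat the neurons in turn, distinguishing two cases.
\begin{itemize}
\item If $A_j^0$ is not constant, shrink the cone around a direction where its top homogeneous part is nonzero. For large $u$ in the new cone, $a_j^0$ has a fixed sign and $|a_j^0|\ge c\|u\|$. By \eqref{eq:taylor} and Assumption~\ref{as:net}, $\sigma_j(a_j)\simeq S_j$, where $S_j$ is the corresponding constant $\sigma_j^\pm$.
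\item If $A_j^0$ is constant, then \eqref{eq:taylor} gives $\sigma_j(a_j)\simeq S_j\doteq\sigma_j(A_j)$. This is a polynomial over $R$, and $S_j^0$ is constant.
\end{itemize}
Set $O_k\doteq g(S_1,\dots,S_m;\omega(t))$. The Taylor expansion of $g$ is taken at the constant point $(S^0;\omega(0))$, so $O_k$ is a polynomial and $O_k^0$ is constant. The derivatives of $g$ are Lipschitz near that point, and all coefficients involved grow at most polynomially. Hence $\delta(x_k,u_k;\omega(t))\simeq O_k$. Since $f$ is polynomial, \eqref{eq:poly} gives $x_{k+1}\simeq X_{k+1}$.

It remains to show that $O_k$ is independent of $u$ when $k\ge\nu$. If $w_j(t)\equiv0$, then $S_j=\sigma_j(b_j(t))$ does not depend on $u$. Otherwise $w_j(0)\ne0$, and we show that $A_j^0$ is not constant. This is clear if the input part of $w_j(0)$ is nonzero, since $A_j^0$ then depends on $u_k$. If that part is zero, freeze the inputs before time $k-\nu$. The sequence $X^0_{k-\nu},\dots,X_k^0$ is a trajectory of \eqref{eq:offset} with parameter $\theta(0)$ and offsets $O_i^0$, so Assumption~\ref{as:phys}.i) applies. Thus every $S_j$, and therefore $O_k$, is independent of $u$. The claim follows.

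\emph{Step 3: comparison of the physical models.}
Apply the claim to the first model and then, inside the resulting cone, to the second. By \eqref{eq:equal}, $h(X_k)\simeq h(X_k')$. A polynomial that tends to zero at infinity in an open cone is zero. Hence $h(X_k)=h(X_k')$ identically over $R$.

Set $u_0=\dots=u_{\nu-1}=0$ in these identities. Then $X_\nu$ and $O_\nu,\dots,O_{2\nu-1}$ are elements of $R^{n_x}$. Represent them by polynomials in $t$, and regard them as an initial state $y(t)$ and offsets $o(t)$ for \eqref{eq:offset}. Do the same for the second model. These data are bounded for small $t$, and the identities for $\nu\le k\le2\nu$ say that
\[
\Pi(\theta(t),y(t),o(t))-\Pi(\theta'(t),y'(t),o'(t))=O(t^{q+1}).
\]
Assumption~\ref{as:phys}.ii) gives $\theta(t)-\theta'(t)=O(t^{q+1})$, which contradicts \eqref{eq:order}. This proves \eqref{eq:goal}.

\emph{Step 4: dependence on $\rho_0$.}
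By \eqref{eq:goal} and Lemma~\ref{lem:N}, there is a least finite $K(\rho_0)\ge0$ such that $\|\theta-\theta'\|\le K(\rho_0)\,d(p,p')$ whenever $\rho(\omega),\rho(\omega')\ge\rho_0$. The function $K$ is definable and nonincreasing on $(0,1]$. By (A2), $K(\rho_0)\le C\rho_0^{-\beta}$ for some $\beta\ge0$, which is \eqref{eq:sep}.

Since $\rho(\omega)>0$ for every $\omega$, $d(p,p')=0$ implies $\theta=\theta'$, so $\alpha>0$. If $\inf_\W\rho>0$, then $\psi(t)\le Ct$, so $\alpha=1$. The last bound is then \eqref{eq:main}. \qed

\end{document}
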